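# Smooth Policies Can Lose a Factor ln d against Adversarial State Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses against perturbed state observations make the policy smooth. We ask whether the most robust smooth policy is as robust as the most robust policy. We study state-adversarial Markov decision processes (SA-MDPs) with continuous actions and noisy transitions, whose true states lie on a manifold inside the observation space $\mathbb R^d$. For a small budget $\epsilon$, we compute the optimal loss to leading order, both over all policies (allowing memory and randomization) and over smooth policies. The two agree under Euclidean attacks, for scalar actions, and when observations have no redundancy. Under $\ell_\infty$ attacks they can differ, and we determine their largest ratio with sharp constants. It is $(1+o(1))\ln d$ in the observation dimension, and $(1+o(1))\,m/\pi$ in the action dimension $m$. The second value is approached by many independent random sensors. The same obstruction forces a large Lipschitz constant on any policy that performs well without an attack.

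## 1 Introduction

An agent that acts on corrupted observations can fail even when the corruption is small. Zhang et al. [1] modeled this with the SA-MDP. They bounded the damage by how far the policy moves under a perturbation, and turned that bound into a regularizer. Other works bound the Lipschitz constant of the policy or build it into the network [2–5]. These results show that smoothness is sufficient for some robustness. They do not say how much robustness is given up by insisting on it.

The answer depends on redundancy. Images and long sensor vectors are typically functions of a much smaller physical state. An attack can then produce observations that no true state produces, and the ordinary MDP does not prescribe any action for them. Disagreement between sensors is informative: it shows that part of the budget has been spent, which can shrink the set of possible true states. A smooth policy is nearly affine at the scale of the attack, so it cannot fully use this information. We measure the resulting loss exactly.

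- We show that the optimal loss over all policies is $\epsilon^2(c_{\rm all}+o(1))$, where $c_{\rm all}$ is an average of squared circumradii. A deterministic stationary policy attains it and loses nothing when there is no attack.
- We show that the optimal loss over smooth policies is governed by a second constant $c_{\rm sm}$, an average of squared norms of linear extensions. The same norms bound from below the Lipschitz constant of any near-optimal policy.
- Our main result is that under $\ell_\infty$ attacks, the threat model of the experiments in [1], the largest value of $c_{\rm sm}/c_{\rm all}$ is $(1+o(1))\ln d$ in the observation dimension and $(1+o(1))m/\pi$ in the action dimension.

## 2 Related Work

**Smooth Policies and Optimality in SA-MDPs.** Russo and Proutiere [2] and Bukharin et al. [3] bound the loss of a policy linearly in its Lipschitz constant, and [3] shows that smooth environments admit near-optimal Lipschitz policies. Lipschitz architectures are studied in [4, 5]. None of these bounds compares a smooth policy with the best defense. An optimal policy for all initial states need not exist [1], even with memory [7]. With finitely many actions, one does exist if the adversary cannot change the optimal action [6]. In our setting it generally can. Our optimal policy minimizes worst-case regret over the states consistent with an observation, an idea used as a defense in [8]. Perturbations along and across a data manifold are separated in [9] for classification.

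**Linear and Nonlinear Recovery.** Our two local quantities are known in optimal recovery as the radius of information and the error of the best linear algorithm [10]. It is known that they can differ, and that projection constants bound the gap [11, 12]. In $\ell_1$-optimal control, differentiable controllers do no better than linear ones [13], while general nonlinear controllers can [14]. These are the closest precedents for the phenomenon here.

**Extension of Operators.** Maurey's theorem [15] extends a Hilbert-valued operator from a subspace of $\ell_\infty^d$ at a cost $O(\sqrt{\log d})$ in norm. The Kadec–Snobar theorem [16] gives the cost $\sqrt m$ in any norm, and the projection constant of Euclidean space [17] shows that both orders are correct. We reuse these arguments, as well as Lindenstrauss's linearization of Lipschitz maps [18]. Our additions are the reduction from the sequential game and the sharp constants against the best nonlinear rule. The constant for $\ln d$ needs a new example, since the classical Euclidean subspaces do not reach it through the standard estimate.

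## 3 Methodology

### 3.1 SA-MDPs with Redundant Observations

**Notations.** Observations lie in $\mathbb R^d$, which carries a norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean norms. Operator norms of maps into $\mathbb R^m$ are taken from $\|\cdot\|$ to $|\cdot|$. The action set $\mathcal A\subset\mathbb R^m$ is compact and convex, the reward $R(s,a)$ is continuous, and $0<\gamma<1$.

At true state $s$, the adversary $\nu$ shows the agent a point of $B(s)=\{o:\|o-s\|\le\epsilon\}$. It is stationary and Markovian, and it may randomize, as [1] permits. Policies may use memory and randomization. All strategies are Borel. Let $V^*$ and $Q^*$ be the optimal value functions without an adversary.

**Assumption 1 (Noisy transitions on a manifold).** The true states lie on an embedded $k$-dimensional $C^2$ submanifold $M\subset\mathbb R^d$ without boundary. The initial law and the transitions have jointly continuous densities $p_0(s')$ and $p(s'|s,a)$ with respect to volume on $M$. These vanish for $s'$ outside a compact set $\mathcal X\subset M$.

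**Assumption 2 (Nondegenerate optimal action).** $Q^*$ is $C^2$ on $M\times\mathcal A$. For each $s$ it has a unique maximizer $\pi^*(s)$, which is interior to $\mathcal A$, and $H_s=-\frac12\nabla_a^2Q^*(s,\pi^*(s))$ is positive definite.

The loss of a policy is
$$\mathcal L(\pi,\nu)=\mathbb E\,V^*(s_0)-\mathbb E_{\pi,\nu}\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad \mathcal L_\epsilon(\pi)=\sup_\nu\mathcal L(\pi,\nu).$$
Let $\mu$ be the discounted state density of $\pi^*$ without attack, of total mass $1/(1-\gamma)$. On the tangent space $T_s$ of $M$, define $J_s=H_s^{1/2}D\pi^*(s)$. This map measures how costly it is to mistake the state in a given direction.

**Definition 1 (Radius and extension norm).** For a subspace $T\subset\mathbb R^d$ and a linear map $J:T\to\mathbb R^m$, let
$$\operatorname{rad}(J)=\sup_{n\in\mathbb R^d}\ r\big(\{Jv: v\in T,\ \|n-v\|\le1\}\big),$$
$$\operatorname{ext}(J)=\min\{\|L\|:\ L:\mathbb R^d\to\mathbb R^m\text{ linear},\ L|_T=J\}.$$
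Here $r$ is the radius of the smallest Euclidean ball containing a set, with $r(\emptyset)=0$.

### 3.2 The Best Defense

**Theorem 1 (Optimal loss over all policies).** *Under Assumptions 1 and 2,*
$$\lim_{\epsilon\to0}\epsilon^{-2}\inf_\pi\mathcal L_\epsilon(\pi)=c_{\rm all}:=\int_M\mu(s)\operatorname{rad}(J_s)^2\,ds .$$
*The limit is attained by deterministic stationary policies $\pi_\epsilon$ that equal $\pi^*$ on $\mathcal X$ and satisfy, uniformly for $s\in\mathcal X$,*
$$\max_{o\in B(s)}\big|H_s^{1/2}(\pi_\epsilon(o)-\pi_\epsilon(s))\big|\le\epsilon\,(\operatorname{rad}(J_s)+o(1)).\tag{1}$$

The lower bound uses an adversary that does not depend on the policy. It maps $m+1$ nearby states to one observation, and the transition noise prevents the agent from separating them using the past.

The square of the left side of (1) is the term of the SA-PPO regularizer of [1], with $H_s$ in place of the inverse action covariance. So that regularizer, evaluated only at true states, is small on the optimal defense. The losses below come from restricting the policy class.

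### 3.3 Smooth and Lipschitz Policies

We allow a smooth policy to be stochastic and to be trained separately for each budget.

**Definition 2 (Smooth family).** Stationary policies $(\pi_\epsilon)$ form a smooth family if their mean actions $f_\epsilon(o)=\mathbb E[a\,|\,o]$ are $C^1$ and
$$\sup_{s\in\mathcal X}\ \sup_{o\in B(s)}\|Df_\epsilon(o)-Df_\epsilon(s)\|\to0\quad\text{as }\epsilon\to0.$$

This covers any fixed $C^1$ policy, tanh networks of bounded size and weights, and any family with second derivatives $o(1/\epsilon)$.

**Theorem 2 (Optimal loss over smooth policies).** *Under Assumptions 1 and 2, every smooth family satisfies*
$$\liminf_{\epsilon\to0}\epsilon^{-2}\mathcal L_\epsilon(\pi_\epsilon)\ge c_{\rm sm}:=\int_M\mu(s)\operatorname{ext}(J_s)^2\,ds .$$
*For each $\eta>0$, a single deterministic $C^1$ policy has $\limsup\epsilon^{-2}\mathcal L_\epsilon\le c_{\rm sm}+\eta$. In contrast, there are policies with second derivatives $O_\eta(1/\epsilon)$ on $\bigcup_{s\in\mathcal X}B(s)$ and $\limsup\epsilon^{-2}\mathcal L_\epsilon\le c_{\rm all}+\eta$.*

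The last sentence shows that $1/\epsilon$ is the exact curvature threshold. A Lipschitz constraint meets the same obstruction without any differentiability assumption.

**Theorem 3 (Lipschitz policies).** *Under Assumptions 1 and 2, let $f_j:\mathbb R^d\to\mathcal A$ be deterministic policies with $|f_j(o)-f_j(o')|\le\Lambda\|o-o'\|$. If their losses without attack tend to zero, then $\Lambda\ge\operatorname{ext}(D\pi^*(s))$ wherever $\mu(s)>0$.*

### 3.4 The Price of Smoothness: A Case Study on $\ell_\infty$ Attacks

When $c_{\rm all}>0$, we call $P=c_{\rm sm}/c_{\rm all}$ the *price of smoothness*. We first record what classical extension results give.

**Theorem 4 (General norms).** *We always have $1\le P\le\min(k,m)$. Moreover $P=1$ if $\|\cdot\|$ is Euclidean, if $k=d$, or if $\min(k,m)=1$. Under $\ell_1$ attacks there are instances with $d=2m$ and $P\ge cm$, for an absolute constant $c>0$.*

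A gap therefore needs redundant observations, vector actions and a non-Euclidean attack. Appendix A gives an example with four sensors. Our main theorem gives the size of the gap for $\ell_\infty$.

**Theorem 5 (Sharp price under $\ell_\infty$ attacks).** *Consider SA-MDPs satisfying Assumptions 1 and 2 with $\|\cdot\|=\|\cdot\|_\infty$.*

*(a) Over instances with observation dimension $d$, we have $\sup P\le4\ln(2d)$, and*
$$\sup P=(1+o(1))\ln d\qquad(d\to\infty).$$

*(b) Over instances with action dimension $m$,*
$$\sup P=(1+o(1))\,\frac m\pi\qquad(m\to\infty).$$

*(c) Suppose that a position $x\in\mathbb R^m$ is observed through $d$ sensors $\langle w_i,x\rangle$, with independent uniform unit vectors $w_i$, and that the reward is $-|a-x|^2$. Almost surely,*
$$\liminf_{d\to\infty}P\ge\tfrac12m(m+1)\,(\mathbb E|\theta_1|)^2\sim m/\pi,$$
*where $\theta$ is uniform on the unit sphere of $\mathbb R^m$.*

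The bound in (c) is $12/\pi^2$ for $m=2$ and exceeds $5.8$ for $m=17$.

The upper bounds show that the adversary can hide the state in a large Gaussian simplex. The lower bound in (a) combines random sign sensors with parity checks along lines of a finite plane. On this instance, Theorem 3 shows that the Lipschitz bound $\epsilon\Lambda$ on the change of action exceeds the change (1) of the optimal policy by a factor at least $(1-o(1))\sqrt{\ln d}$. The proof also gives the asymptotically sharp constant in Maurey's theorem for Hilbert-valued operators on subspaces of $\ell_\infty^d$:
$$\sup_J\operatorname{ext}(J)/\|J\|=(1+o(1))\sqrt{2\ln d}.$$

## Broader Impact

Our results suggest that, with redundant sensors, a policy should be kept stable at true states but allowed sharp corners near them. This paper has no experiments, and its statements take $\epsilon\to0$ in a fixed environment. They do not cover deterministic transitions or finite action sets. Theorem 2 does not cover ReLU networks, although Theorem 3 does. We make no claim that the optimal defense is easy to learn.

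## References

[1] H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning, C.-J. Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.

[2] A. Russo, A. Proutiere. Optimal attacks on reinforcement learning policies. arXiv:1907.13548.

[3] A. Bukharin et al. Robust multi-agent reinforcement learning via adversarial regularization: theoretical foundation and stable algorithms. arXiv:2310.10810.

[4] B. Nie et al. Improve robustness of reinforcement learning against observation perturbations via $l_\infty$ Lipschitz policy networks. arXiv:2312.08751.

[5] N. Barbara, R. Wang, I. Manchester. On robust reinforcement learning with Lipschitz-bounded policy networks. arXiv:2405.11432.

[6] H. Li et al. Towards optimal adversarial robust reinforcement learning with infinity measurement error. arXiv:2502.16734.

[7] B. G. Kaplowitz et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829.

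[8] R. Belaire, P. Varakantham, T. Nguyen, D. Lo. Regret-based defense in adversarial reinforcement learning. AAMAS, 2024.

[9] W. Zhang et al. A manifold view of adversarial risk. arXiv:2203.13277.

[10] C. Micchelli, T. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1977.

[11] J. Creutzig, P. Wojtaszczyk. Linear vs. nonlinear algorithms for linear problems. J. Complexity, 2004.

[12] S. Foucart. Optimal prediction of multivalued functions from point samples. arXiv:2412.09894.

[13] M. Dahleh, J. Shamma. Rejection of persistent bounded disturbances: nonlinear controllers. Systems & Control Letters, 1992.

[14] A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. IEEE Trans. Automatic Control, 1995.

[15] B. Maurey. Un théorème de prolongement. C. R. Acad. Sci. Paris, 1974.

[16] M. Kadec, M. Snobar. Some functionals over a compact Minkowski space. Mat. Zametki, 1971.

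[17] B. Grünbaum. Projection constants. Trans. AMS, 1960.

[18] J. Lindenstrauss. On nonlinear projections in Banach spaces. Michigan Math. J., 1964.

[19] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

---

# Appendix

- Section A gives a small example.
- Section B proves Theorems 1–3.
- Section C proves Theorems 4 and 5.

We use one standard fact throughout. For a nonempty compact set $Y\subset\mathbb R^m$,
$$r(Y)^2=\max\ \operatorname{Var}_\lambda(y_i),\qquad \operatorname{Var}_\lambda(y_i):=\min_z\sum_{i=0}^m\lambda_i|y_i-z|^2,\tag{2}$$
where the maximum is over points $y_0,\dots,y_m\in Y$ and probability vectors $\lambda$. It holds because the center of the smallest ball is a convex combination of at most $m+1$ contact points.

Since $\operatorname{Var}_\lambda(y_i)=\frac12\sum_{i,j}\lambda_i\lambda_j|y_i-y_j|^2$, (2) gives Jung's inequality $r(Y)^2\le\frac m{2(m+1)}\operatorname{diam}(Y)^2$. Consequently
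$$\|J\|\le\operatorname{rad}(J)\le\operatorname{ext}(J),\qquad \operatorname{rad}(J)^2\le\tfrac{2m}{m+1}\|J\|^2.\tag{3}$$
For the first inequality take $n=0$. For the second, use $Ln$ as the center.

## A An Example

Every nonzero linear map $J:T\to\mathbb R^m$ comes from an SA-MDP. Let $M$ be the open unit ball of $T$, let $\mathcal A$ be a large ball, and set $R(s,a)=-|a-Js|^2$. Take any transitions satisfying Assumption 1. Then $V^*=0$, $Q^*=R$, $H_s=I$ and $J_s=J$, so
$$P=\operatorname{ext}(J)^2/\operatorname{rad}(J)^2.\tag{4}$$

Now let a planar position $x$ be read by four sensors $\langle w_i,x\rangle$, with unit vectors $w_i$ at angles $0^\circ,45^\circ,90^\circ,135^\circ$. Let $W$ have rows $w_i$, put $T=W\mathbb R^2$ and $J(Wx)=x$, and use the $\ell_\infty$ norm. The set $\{x:\|Wx\|_\infty\le1\}$ is a regular octagon, so $\|J\|=1/\cos22.5^\circ$.

Let $\theta$ be uniform on the eight unit vectors pointing to its vertices, and let $u=\operatorname{sign}(W\theta)$. By symmetry, $\mathbb E[u\theta^\top]=2^{-1/2}\cos(22.5^\circ)\,W$. Every extension $L$ has $LW=I$, so
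$$\|L\|\ge\mathbb E\langle\theta,Lu\rangle=\sqrt2\cos22.5^\circ.$$
By (3) and (4), $P\ge\frac32\cos^422.5^\circ>1.09$. Thus moving to the center of the smallest disc containing all consistent positions beats every smooth policy.

## B Proofs for State-Adversarial Markov Decision Processes

Write $\Delta(s,a)=V^*(s)-Q^*(s,a)$ and $|a|_s=|H_s^{1/2}a|$. Let $\Pi_s$ be the orthogonal projection onto $T_s$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform on compact subsets of $M$.

**Lemma 1 (Local form of the regret).** *The map $\pi^*$ is $C^1$, and the following hold on compact subsets of $M$.*

*(a) There is $c>0$ with $\Delta(s,a)\ge c|a-\pi^*(s)|_s^2$ for all $a\in\mathcal A$. Also $\Delta(s,a)=(1+o(1))|a-\pi^*(s)|_s^2$ as $a\to\pi^*(s)$.*

*(b) If $|s'-s|=O(\epsilon)$ and $v=\Pi_s(s'-s)/\epsilon$, then $s'=s+\epsilon v+O(\epsilon^2)$. For bounded $z$,*
$$\Delta\big(s',\pi^*(s)+\epsilon H_s^{-1/2}z\big)=\epsilon^2\big(|z-J_sv|^2+o(1)\big).$$

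*Proof.* Uniqueness of the maximizer and compactness of $\mathcal A$ make $\pi^*$ continuous. The implicit function theorem, applied to $\nabla_aQ^*=0$, makes it $C^1$. Taylor's theorem gives (a) near $\pi^*(s)$. Away from $\pi^*(s)$, $\Delta$ has a positive minimum. The first claim of (b) holds because $M$ is embedded and $C^2$. For the second, insert $\pi^*(s')=\pi^*(s)+\epsilon D\pi^*(s)v+o(\epsilon)$ into (a) and use continuity of $H_s$. ∎

**Lemma 2 (Small loss fixes the state distribution).** *For all $\pi$ and $\nu$,*
$$\mathcal L(\pi,\nu)=\mathbb E\sum_t\gamma^t\Delta(s_t,a_t).$$
*Let $\mu_{\pi,\nu}$ be the discounted state density. For each $\delta>0$ there is $C_\delta$, independent of $\pi,\nu,\epsilon$, such that*
$$\|\mu_{\pi,\nu}-\mu\|_\infty\le\delta+C_\delta\,\mathcal L(\pi,\nu).$$

*Proof.* The identity follows by telescoping $\Delta(s,a)=V^*(s)-R(s,a)-\gamma\,\mathbb E[V^*(s')|s,a]$.

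Let $(\mathcal Ph)(s')=\int h(s)\,p(s'|s,\pi^*(s))\,ds$. The difference $h=\mu_{\pi,\nu}-\mu$ satisfies $h=\gamma\mathcal Ph+\gamma e$, where
$$e=\mathbb E\sum_t\gamma^t\big[p(\cdot|s_t,a_t)-p(\cdot|s_t,\pi^*(s_t))\big].$$
By uniform continuity and Lemma 1(a), each bracket has absolute value at most $\delta'+C'_{\delta'}\Delta(s_t,a_t)$, for any $\delta'>0$. Hence $\|e\|_\infty\le\delta'/(1-\gamma)+C'_{\delta'}\mathcal L(\pi,\nu)$.

The operator $\mathcal P$ does not increase $L^1$ norms, so $\|h\|_1\le\operatorname{vol}(\mathcal X)\|e\|_\infty/(1-\gamma)$. Finally $\|h\|_\infty\le\|p\|_\infty\|h\|_1+\|e\|_\infty$, where $p$ is restricted to $s\in\mathcal X$. Take $\delta'$ small. ∎

**Lemma 3 (Semicontinuity).** *The function $\operatorname{rad}(J_s)$ is upper semicontinuous in $s$. The functions $\operatorname{ext}(J_s)$ and $\operatorname{ext}(D\pi^*(s))$ are lower semicontinuous. All three are locally bounded.*

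*Proof.* Both $\Pi_s$ and $J_s\Pi_s$ are continuous, and $\operatorname{ext}(J_s)\le\|J_s\Pi_s\|$, which gives local boundedness. By (2), $\operatorname{rad}(J_s)^2$ is the maximum of $\operatorname{Var}_\lambda(J_sv_i)$ subject to $v_i\in T_s$ and $\|n-v_i\|\le1$. Translating makes $v_0=0$, so the configurations are bounded. As $s_j\to s$, a limit of configurations admissible at $s_j$ is admissible at $s$. Likewise, a limit of optimal extensions at $s_j$ is an extension at $s$. The same argument applies to $D\pi^*$. ∎

### B.1 Proof of Theorem 1

**Upper bound.** For $o\in\mathcal X$, set $\pi_\epsilon(o)=\pi^*(o)$. For other $o$ with $\mathcal X\cap B(o)\ne\emptyset$, choose a minimizer of
$$a\mapsto\max_{s'\in\mathcal X\cap B(o)}\Delta(s',a).$$
A Borel choice exists because this function is Borel in $o$ and continuous in $a$. Elsewhere use a fixed action. We claim that for $s\in\mathcal X$ and $o\in B(s)$,
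$$\Delta(s,\pi_\epsilon(o))\le\epsilon^2\big(\operatorname{rad}(J_s)^2+o(1)\big).\tag{5}$$

If $o\in\mathcal X$, then $v=\Pi_s(o-s)/\epsilon$ has $\|v\|\le1+O(\epsilon)$. The left side of (5) is $\epsilon^2(|J_sv|^2+o(1))$, and (3) applies.

Otherwise put $n=(o-s)/\epsilon$. For each $s'\in\mathcal X\cap B(o)$, the vector $v$ of Lemma 1(b) satisfies $\|n-v\|\le1+O(\epsilon)$. By homogeneity, all these points $J_sv$ lie in a ball of radius $(1+O(\epsilon))\operatorname{rad}(J_s)$. Its center $z$ is bounded, since $v=0$ is among them. For small $\epsilon$ the action $\pi^*(s)+\epsilon H_s^{-1/2}z$ lies in $\mathcal A$. By Lemma 1(b), its regret at every such $s'$ is at most the right side of (5). The minimizer does at least as well, which proves (5).

Lemma 1(a) turns (5) into (1). Summing (5) gives, for every $\nu$,
$$\mathcal L(\pi_\epsilon,\nu)\le\epsilon^2\Big(\int\mu_{\pi_\epsilon,\nu}\operatorname{rad}(J_s)^2\,ds+o(1)\Big).$$
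This is $O(\epsilon^2)$, so Lemma 2 lets us replace $\mu_{\pi_\epsilon,\nu}$ by $\mu$, uniformly in $\nu$.

**Lower bound.** Fix $\eta>0$. For each $\bar s\in\mathcal X$, take a chart $\phi:U\to M$, where $U\subset T_{\bar s}$ is open, $\phi(0)=\bar s$, and $D\phi(0)v=v$. By (2) and a slight shrinking, there are $n$, weights $\lambda$ and vectors $v_0,\dots,v_m\in T_{\bar s}$ with
$$\|n-v_i\|<1,\qquad \operatorname{Var}_\lambda(J_{\bar s}v_i)>\operatorname{rad}(J_{\bar s})^2-\eta.$$
By Lemma 3 we can shrink $U$ so that, for all $x\in U$,
$$\|n-D\phi(x)v_i\|<1,\qquad \sigma^2(x):=\operatorname{Var}_\lambda\big(J_{\phi(x)}D\phi(x)v_i\big)>\operatorname{rad}(J_{\phi(x)})^2-\eta .$$
Cover $\mathcal X$ by finitely many such charts, indexed by $\alpha$. Take continuous functions $\chi_\alpha\ge0$, compactly supported in the charts, that sum to one on $\mathcal X$. We suppress $\alpha$ on the data of a chart.

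At true state $s$, the adversary draws $\alpha$ with probability $\chi_\alpha(s)$, and then $i$ with probability $\lambda_i$. It sets $x=\phi^{-1}(s)-\epsilon v_i$ and reports $o=\phi(x)+\epsilon n$. This is allowed for small $\epsilon$, because
$$o-s=\epsilon\,(n-D\phi(x)v_i)+O(\epsilon^2).$$

Condition on everything before step $t$, including the true states. Then $s_t$ has a density $f$ that is either $p_0$ or some $p(\cdot|s,a)$. Let
$$w_\alpha(x)=\chi_\alpha(\phi(x))\,f(\phi(x))\operatorname{Jac}\phi(x),$$
extended by zero. Over all such $f$, these functions are bounded, equicontinuous, and supported in a fixed compact subset of $U$.

The triple $(\alpha,i,x)$ has density $\lambda_iw_\alpha(x+\epsilon v_i)$, and the observation depends only on $(\alpha,x)$. So, for any policy, the conditional expected regret at step $t$ is at least
$$\sum_\alpha\int\Big[\min_iw_\alpha(x+\epsilon v_i)\Big]\Big[\min_{a\in\mathcal A}\sum_i\lambda_i\,\Delta\big(\phi(x+\epsilon v_i),a\big)\Big]dx .$$
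The first bracket is $w_\alpha(x)+o(1)$. In the second, Lemma 1(a) places the minimizer within $O(\epsilon)$ of $\pi^*(\phi(x))$. By Lemma 1(b), the minimum is then $\epsilon^2(\sigma^2(x)+o(1))$.

The regret is therefore at least $\epsilon^2\big(\int f\operatorname{rad}(J_s)^2ds-\eta-o(1)\big)$, uniformly in $f$. Summing over $t$,
$$\mathcal L(\pi,\nu)\ge\epsilon^2\Big(\int\mu_{\pi,\nu}\operatorname{rad}(J_s)^2\,ds-\frac\eta{1-\gamma}-o(1)\Big).$$
Either $\mathcal L(\pi,\nu)\ge\epsilon^2c_{\rm all}$ already, or Lemma 2 lets us replace $\mu_{\pi,\nu}$ by $\mu$. Let $\eta\to0$. ∎

### B.2 Proofs of Theorems 2 and 3

**Lemma 4 (Limits of Jacobians).** *Let $U\subset M$ be open and relatively compact, and let $f_j:\mathbb R^d\to\mathbb R^m$ be $C^1$. Suppose that $f_j\to\pi^*$ in $L^2(U)$, and that the full $m\times d$ Jacobians $Df_j$ converge weakly in $L^2(U)$ to $G$. Then $G(s)|_{T_s}=D\pi^*(s)$ almost everywhere on $U$.*

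*Proof.* In a chart, $D(f_j\circ\phi)=(Df_j\circ\phi)D\phi$. The left side converges in distributions to $D(\pi^*\circ\phi)$. The right side converges weakly to $(G\circ\phi)D\phi$. ∎

**Theorem 2, lower bound.** We may assume the $\liminf$ is finite, and work along a sequence $\epsilon\to0$ that attains it. Let $\nu_\epsilon(s)$ be a Borel maximizer of $|f_\epsilon(o)-\pi^*(s)|_s$ over $B(s)$, and call the maximum $\epsilon y_\epsilon(s)$. Testing $o=s$, and the pairs $o=s\pm\epsilon u$ with $\|u\|\le1$, gives
$$|f_\epsilon(s)-\pi^*(s)|_s\le\epsilon y_\epsilon(s),\qquad \|H_s^{1/2}Df_\epsilon(s)\|\le y_\epsilon(s)+o(1).\tag{6}$$
The second inequality uses Definition 2.

Fix $\delta>0$ and let $U=\{\mu>\delta\}$, which is open because $\mu$ is continuous. By Lemma 2, $\mu_{\pi_\epsilon,\nu_\epsilon}\to\mu$ uniformly. By Lemma 1(a) and Jensen's inequality, the expected regret at $s$ is at least $c\epsilon^2y_\epsilon(s)^2$. So $y_\epsilon$ is bounded in $L^2(U)$.

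By (6), $f_\epsilon\to\pi^*$ in $L^2(U)$, and a subsequence of $Df_\epsilon$ has a weak limit $G$. Lemma 4 gives $\|H_s^{1/2}G(s)\|\ge\operatorname{ext}(J_s)$ almost everywhere.

Fix $b>\sup_{\mathcal X}\operatorname{ext}(J_s)$ and $\eta\in(0,1)$. Let $\psi(y)=y^2$ on $[0,b]$, and $\psi(y)=2by-b^2$ beyond. This function is convex, increasing and Lipschitz. For small $\epsilon$,
$$\Delta(s,a)\ge(1-\eta)\,\epsilon^2\,\psi\big(|a-\pi^*(s)|_s/\epsilon\big)\qquad(s\in\mathcal X,\ a\in\mathcal A).$$
In a fixed neighborhood of $\pi^*(s)$, this follows from Lemma 1(a). Outside it, the left side is bounded below and the right side is $O(\epsilon)$.

Jensen's inequality and (6) now give
$$\epsilon^{-2}\mathcal L(\pi_\epsilon,\nu_\epsilon)\ge(1-\eta)^2\int_U\mu\;\psi\big(\|H_s^{1/2}Df_\epsilon(s)\|\big)\,ds-o(1).$$
The integral is a convex continuous functional of $Df_\epsilon\in L^2(U)$, hence weakly lower semicontinuous. Its $\liminf$ is therefore at least $\int_U\mu\operatorname{ext}(J_s)^2ds$. Let $\eta,\delta\to0$.

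**Theorem 2, smooth upper bound.** The nearest-point map $\operatorname{pr}$ onto $M$ is $C^1$ near $\mathcal X$, with derivative $\Pi_s$ at $s\in M$. For $\bar s\in\mathcal X$, choose an extension $L$ of $D\pi^*(\bar s)$ with $\|H_{\bar s}^{1/2}L\|=\operatorname{ext}(J_{\bar s})$. Put
$$f_{\bar s}(o)=\pi^*(\operatorname{pr}o)+L(o-\operatorname{pr}o).$$
This map equals $\pi^*$ on $M$, and $Df_{\bar s}(\bar s)=L$. Fix $\eta'>0$. By Lemma 3, $\|H_s^{1/2}Df_{\bar s}(s)\|<\operatorname{ext}(J_s)+\eta'$ for $s\in M$ near $\bar s$.

Glue finitely many of these maps with a smooth partition of unity near $\mathcal X$. They agree on $M$, so on $\mathcal X$ the derivative of the glued map $f$ is a convex combination of their derivatives. It therefore obeys the same bound. Near $\mathcal X$, $f$ takes values in the interior of $\mathcal A$. Use a cutoff to make it a constant action farther away.

For $s\in\mathcal X$ and $o\in B(s)$, Lemma 1(a) gives
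$$\Delta(s,f(o))\le\epsilon^2\big((\operatorname{ext}(J_s)+\eta')^2+o(1)\big).$$
Apply Lemma 2 and take $\eta'$ small.

**Theorem 2, curvature threshold.** Take the policy of Theorem 1 for the budget $(1+\eta')\epsilon$. Convolve it with a smooth probability density rescaled to have support in $\{\|u\|\le\eta'\epsilon\}$. For $s\in\mathcal X$ and $o\in B(s)$, the new action is an average of actions that satisfy (1) for the larger budget. By convexity it satisfies the same bound on its distance from $\pi^*(s)$. Lemmas 1 and 2 then bound the loss by $\epsilon^2((1+\eta')^2c_{\rm all}+o(1))$. The averaged actions all lie within $O(\epsilon)$ of $\pi^*(s)$, so the second derivatives at $o$ are $O(\epsilon)/(\eta'\epsilon)^2$. Take $\eta'$ small. ∎

**Proof of Theorem 3.** Let $U=\{\mu>\delta\}$. Lemmas 1(a) and 2, with the identity adversary, give $f_j\to\pi^*$ in $L^2(U)$. Mollifying $f_j$ at scale $1/j$ preserves this convergence and gives $\|Df_j\|\le\Lambda$ everywhere. A weak limit $G$ of a subsequence has $\|G\|\le\Lambda$ almost everywhere. By Lemma 4, $\operatorname{ext}(D\pi^*(s))\le\Lambda$ almost everywhere on $U$, and by Lemma 3 everywhere on $U$. Let $\delta\to0$. ∎

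## C Proofs for the Price of Smoothness

An upper bound on $\operatorname{ext}(J)^2/\operatorname{rad}(J)^2$ for all nonzero $J$ is an upper bound on $P$, by integration. By (4), every value of this ratio is a value of $P$. So it suffices to study a single map $J$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 5 (Duality).** *There is a finitely supported random pair $(u,\theta)$, with $\|u\|\le1$ and $|\theta|=1$, such that $S=\mathbb E[u\theta^\top]$ has range in $T$ and $\operatorname{tr}(JS)=\operatorname{ext}(J)$.*

*Proof.* Pair $m\times d$ matrices $L$ with $d\times m$ matrices $S$ by $\operatorname{tr}(LS)$. Since $\|L\|=\max\operatorname{tr}(Lu\theta^\top)$, the dual unit ball is the convex hull of the matrices $u\theta^\top$.

The number $\operatorname{ext}(J)$ is the distance from any extension $L_0$ to the subspace of matrices vanishing on $T$. By Hahn–Banach, some $S$ in the dual unit ball annihilates this subspace and has $\operatorname{tr}(L_0S)=\operatorname{ext}(J)$. Annihilating the subspace means that $S$ has range in $T$. ∎

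Below we set
$$A=JS,\qquad \Gamma=\mathbb E[\theta\theta^\top],\qquad \rho(x)=\mathbb E|\langle\theta,x\rangle|.$$
Then $\operatorname{tr}\Gamma=1$ and
$$\|Sx\|\le\rho(x)\le(x^\top\Gamma x)^{1/2}\le|x|.\tag{7}$$

### C.1 Proof of Theorem 4

For a standard Gaussian vector $g$, (7) gives
$$\|A\|_F^2=\mathbb E|JSg|^2\le\|J\|^2\,\mathbb E[g^\top\Gamma g]=\|J\|^2.$$
Hence $\operatorname{ext}(J)=\operatorname{tr}A\le\sqrt{\operatorname{rank}A}\,\|J\|$. With (3), this gives $1\le P\le\min(k,m)$.

If the norm is Euclidean, compose $J$ with the orthogonal projection onto $T$. If $k=d$, then $J$ is its own extension. In both cases $\operatorname{ext}(J)=\|J\|$, so $P=1$.

Kashin's theorem [19] gives an $m$-dimensional subspace $T\subset\mathbb R^{2m}$ on which $\|x\|_1\ge c'\sqrt m\,|x|$, with $c'>0$ absolute. Let $J$ be the identity from $(T,\|\cdot\|_1)$ to $(T,|\cdot|)$, so that $\|J\|\le1/(c'\sqrt m)$. An extension $L$ is a projection onto $T$. Thus $m=\sum_j\langle e_j,Le_j\rangle\le2m\|L\|$. By (3), $P\ge c'^2m/8$. ∎

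### C.2 Upper Bounds in Theorem 5

From now on the norm is $\ell_\infty$.

**Lemma 6 (Hiding in a simplex).** *Let $Y_1,\dots,Y_N$ be independent copies of a centered, square-integrable random vector $Y\in T$. Then*
$$\Big(1-\frac1N\Big)\mathbb E|JY|^2\le\frac{\operatorname{rad}(J)^2}4\ \mathbb E\max_{i,j}\|Y_i-Y_j\|_\infty^2 .$$

*Proof.* A set of $\ell_\infty$-diameter $D$ lies in a cube of radius $D/2$: take the midpoint of its range in each coordinate. So the points $JY_i$ lie in a ball of radius $\operatorname{rad}(J)D/2$, where $D=\max_{i,j}\|Y_i-Y_j\|_\infty$. Their empirical variance is at most the square of this radius, and its expectation is the left side. ∎

**Observation dimension.** Suppose $Z_1,\dots,Z_n$ are centered Gaussians of variance at most one, not necessarily independent. For $0<\beta<1/2$, Jensen's inequality gives $\exp(\beta\,\mathbb E\max Z_i^2)\le n(1-2\beta)^{-1/2}$. Taking $\beta=1/4$, or $\beta$ close to $1/2$, yields
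$$\mathbb E\max_iZ_i^2\le4\ln(2n),\qquad \mathbb E\max_iZ_i^2\le(2+o(1))\ln n.\tag{8}$$

Let $\Gamma^+$ be the pseudoinverse of $\Gamma$. Put $Y=Sg$ with $g\sim N(0,\Gamma^+)$. By (7), each row $b$ of $S$ satisfies $\langle b,x\rangle^2\le x^\top\Gamma x$ for all $x$. Taking $x=\Gamma^+b$ shows that $b^\top\Gamma^+b\le1$. So every coordinate of $Y$ has variance at most one.

The map $S$ vanishes on $\ker\Gamma$, so $A=A(\Gamma^+)^{1/2}\Gamma^{1/2}$. By Cauchy–Schwarz,
$$\operatorname{ext}(J)^2=(\operatorname{tr}A)^2\le\|A(\Gamma^+)^{1/2}\|_F^2\operatorname{tr}\Gamma=\mathbb E|JY|^2.\tag{9}$$
This is Maurey's argument. With $|JY|\le\|J\|\|Y\|_\infty$ and (8), it bounds $\operatorname{ext}(J)^2/\|J\|^2$ by both $4\ln(2d)$ and $(2+o(1))\ln d$.

For the sharp comparison with $\operatorname{rad}(J)$, apply Lemma 6 with $N=\lceil\ln d\rceil$. The differences $Y_i-Y_j$ have at most $N^2d$ coordinates in total, each of variance at most two. By (8) and (9),
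$$\operatorname{ext}(J)^2\le\frac{\operatorname{rad}(J)^2}{4(1-1/N)}\cdot2\,(2+o(1))\ln(N^2d)=(1+o(1))\ln d\cdot\operatorname{rad}(J)^2 .$$

**Action dimension.** Set $\tau=m^{-1/4}$ and $N=\lceil m^{1/16}\rceil$. Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $\tau$. Since $\operatorname{tr}\Gamma=1$, the rank of $I-\Pi$ is at most $1/\tau$. By (3) and (7), $|Ax|\le\operatorname{rad}(J)|x|$. Hence
$$\operatorname{ext}(J)=\operatorname{tr}(A\Pi)+\operatorname{tr}(A(I-\Pi))\le\sqrt m\,\|A\Pi\|_F+m^{1/4}\operatorname{rad}(J).\tag{10}$$

Let $g_1,\dots,g_N$ be independent standard Gaussian vectors. Put $Y_i=S\Pi g_i$ and $Z_{ij}=\rho(\Pi(g_i-g_j))$. By (7), $\|Y_i-Y_j\|_\infty\le Z_{ij}$.

Since $|\Pi\theta|\le1$, we have $\mathbb EZ_{ij}\le2/\sqrt\pi$. By (7), the seminorm $\rho\circ\Pi$ is $\sqrt\tau$-Lipschitz. The Gaussian Poincaré inequality bounds the variance of a Lipschitz function of a standard Gaussian by its squared Lipschitz constant. It gives $\operatorname{Var}Z_{ij}\le2\tau$. Therefore
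$$\Big(\mathbb E\max_{i<j}Z_{ij}^2\Big)^{1/2}\le\frac2{\sqrt\pi}+\Big(\sum_{i<j}\operatorname{Var}Z_{ij}\Big)^{1/2}\le\frac2{\sqrt\pi}+N\sqrt\tau=\frac2{\sqrt\pi}+o(1).$$
Since $\mathbb E|JY_1|^2=\|A\Pi\|_F^2$, Lemma 6 gives $\|A\Pi\|_F\le(\pi^{-1/2}+o(1))\operatorname{rad}(J)$. Inserting this into (10) yields
$$\operatorname{ext}(J)^2\le(1+o(1))\,\frac m\pi\operatorname{rad}(J)^2.\qquad∎$$

### C.3 Lower Bounds in Theorem 5

**Random sensors: (c) and the lower bound in (b).** Let $W$ have unit rows $w_1,\dots,w_d\in\mathbb R^m$, and let $\beta=\min_{|x|=1}\|Wx\|_\infty$. For independent uniform rows, $\beta\to1$ almost surely as $d\to\infty$, because the rows become dense in the sphere. Once $\beta>0$, put $T=W\mathbb R^m$ and $J(Wx)=x$, so that $\|J\|=1/\beta$.

Let $\theta$ be uniform on the sphere and $u=\operatorname{sign}(W\theta)$. Rotation invariance gives $\mathbb E[u\theta^\top]=\mathbb E|\theta_1|\cdot W$. Every extension $L$ has $LW=I$, so
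$$\|L\|\ge\mathbb E\langle\theta,Lu\rangle=m\,\mathbb E|\theta_1|.$$
By (3) and (4), $P\ge\frac12\beta^2m(m+1)(\mathbb E|\theta_1|)^2$. Finally, $m(\mathbb E|\theta_1|)^2\to2/\pi$ as $m\to\infty$.

**Signs and parity checks: the lower bound in (a).** Let $d$ be large and put $\xi=\sqrt{2\ln d}-3$. Choose a prime $q\in[\xi^4,3\xi^4]$, and choose $h=\lceil\xi^3\rceil$ distinct directions in the plane $\mathbb F_q^2$. Index the coordinates of $\mathbb R^{q^2}$ by the points of this plane.

Let $E\subset\mathbb R^{q^2}$ consist of the vectors that sum to zero along every line in the chosen directions. There are $hq$ such lines, so
$$m:=\dim E\ge q^2-hq=(1-o(1))\,q^2 .$$

We build a $d\times q^2$ matrix $W$ with entries in $[-1,1]$.

- For each point $j$, one row $w_j$ is the indicator of the union of the $h$ chosen lines through $j$, with $j$ removed. These lines meet only at $j$, so $\langle w_j,x\rangle=-hx_j$ for all $x\in E$.
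- The other $d-q^2\ge d/2$ rows are independent uniform sign vectors.

We claim that with positive probability
$$\|Wx\|_\infty\ge(\xi-4)|x|\qquad\text{for all }x\in E.\tag{11}$$

Let $x\in E$ be a unit vector. If some $|x_j|>\xi^{-2}$, then $|\langle w_j,x\rangle|\ge\xi$. It remains to treat the set
$$\mathcal F=\{x\in\mathbb R^{q^2}:|x|=1,\ \|x\|_\infty\le\xi^{-2}\}.$$

Fix $x\in\mathcal F$, and let $Z=\langle\zeta,x\rangle$ for a uniform sign vector $\zeta$. Note that $\sum_jx_j^4\le\xi^{-4}$. Tilt the law of $\zeta$ by $e^{\xi Z}$. Under the tilted law the signs remain independent, and $Z$ has variance at most one. Its mean is
$$\sum_jx_j\tanh(\xi x_j)\in\Big[\xi-\frac1{3\xi},\ \xi\Big],$$
since $y-y^3/3\le\tanh y\le y$ for $y\ge0$. By Chebyshev's inequality, the tilted probability of $\xi-3\le Z\le\xi+2$ is at least $3/4$.

From $\ln\cosh y\ge y^2/2-y^4/12$ we get $\mathbb Ee^{\xi Z}\ge e^{\xi^2/2-1/12}$. Undoing the tilt,
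$$\Pr(Z\ge\xi-3)\ge\tfrac34\,e^{\xi^2/2-1/12-\xi(\xi+2)}\ge\tfrac12\,e^{-\xi^2/2-2\xi}\ge\frac{e^\xi}{2d}.$$
The last step uses $\ln d=(\xi+3)^2/2$. So the probability that no sign row reaches $\xi-3$ at $x$ is at most $\exp(-e^\xi/4)$.

The set $\mathcal F$ contains a Euclidean $1/q$-net of size at most $(3q)^{q^2}=\exp(\xi^{O(1)})$. For large $d$, a union bound shows that with positive probability every net point has a sign row reaching $\xi-3$. Sign rows have Euclidean length $q$, so passing from a net point to a nearby point of $\mathcal F$ costs at most one. This proves (11).

Fix a matrix $W$ satisfying (11). Set $T=WE$ and $J(Wx)=x$, identifying $E$ isometrically with $\mathbb R^m$. Then $\|J\|\le1/(\xi-4)$.

For any extension $L:\mathbb R^d\to E$, the map $LW$ is a projection of $\mathbb R^{q^2}$ onto $E$, so its trace is $m$. Each column of $W$ has $\ell_\infty$ norm at most one. Hence
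$$m=\sum_j\langle e_j,LWe_j\rangle\le q^2\|L\| .$$
Thus $\operatorname{ext}(J)\ge1-o(1)$, and $\operatorname{ext}(J)/\|J\|\ge(1-o(1))\sqrt{2\ln d}$. By (3) and (4),
$$P\ge\frac{\operatorname{ext}(J)^2}{2\|J\|^2}\ge(1-o(1))\,\frac{(\xi-4)^2}2=(1-o(1))\ln d .$$
Together with Section C.2, this proves Theorem 5. ∎
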